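\documentclass[runningheads]{llncs}

\usepackage{amssymb}
\usepackage{mathtools}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rall}{R_{\mathrm{all}}}
\newcommand{\Rlin}{R_{\mathrm{lin}}}
\newcommand{\Rpos}{R_{\mathrm{pos}}}
\DeclareMathOperator{\defect}{def}

\begin{document}
\title{The Price of Key Reuse in Salted Dirichlet Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how much data the Dirichlet convolution cipher of Sowa et al.\
can carry when one key encrypts $m$ messages and the salting is chosen as
well as possible.

A ciphertext is a single convolution $\kappa*\alpha\in\F_p^N$, and the
message is a public function of the salted block $\alpha$. Fix a prime $p$ and
a statistical error $0<\eps<1/2$, and let $N\to\infty$. Shannon's bound
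limits the rate to $1/m$. If the message is a linear function of $\alpha$, we
prove that the best rate is exactly $1/\lfloor (m+1)^2/4\rfloor$ for all large
$m$. If the message occupies a freely chosen set of coordinates, then as
$m\to\infty$ the best rate is
\[
\frac{m^{\theta+o(1)}}{H(m)},\qquad
\theta=\log_2\frac{2+\pi}{4}=0.3622\ldots,
\]
where $H(m)$ is the least integer with at least $m$ divisors. Both upper
bounds hold for all distributions of keys and salts, and both come from a
polynomial-time attack. The original layout has rate zero already for $m=2$,
while a nonlinear salting attains $1/m$.

The second formula rests on a packing theorem. For $N$ large in terms of $m$,
the greatest number of disjoint $m$-element sets of positive integers, each
with least common multiple at most $N$, is $Nm^{\theta+o(1)}/H(m)$. Packings
of this size are obtained from codes for the Z-channel.
\end{abstract}

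\section{Introduction}

In the cipher of Sowa, Hassani Sangani, Bui, Harris and Norton \cite{Sowa}, a
block $\alpha\in\F_p^N$ is encrypted as
\[
\zeta=\kappa*\alpha,\qquad \zeta_n=\sum_{d\mid n}\kappa_d\,\alpha_{n/d}.
\]
The first $k$ coordinates of $\alpha$ are fresh random salt, and the other
$h=N-k$ hold the message. The salt is meant to allow the key $\kappa$ to be
used many times. We ask how large the rate $h/N$ can be if $m$ ciphertexts
under one key are to reveal almost nothing about their messages.

The one-time pad provides the benchmark. A key of $N$ symbols can be cut into
$m$ pads of length $\lfloor N/m\rfloor$, and by Shannon's argument
\cite{Shannon49} no cipher with such a key protects $m$ longer messages. It is
proved in \cite[Theorem~2]{Sowa} that, for a fixed key and message, the
ciphertext is uniform on an affine subspace, and this is presented as security
under key reuse. The subspace depends on the message, however, and secrecy
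does not follow. Two ciphertexts already leak as soon as the interval $(k,N]$
contains two primes (Corollary~\ref{cor:window}). We therefore keep the
convolution and optimize over the way in which the salt is inserted.

Our first result covers every salting in which the message is a public linear
function of $\alpha$. Put
\[
A_m=\left\lfloor (m+1)^2/4\right\rfloor .
\]
Theorem~\ref{thm:linear} shows that security with error $\eps<1/2$ forces the
rate to be at most $1/A_m$. For fixed $\eps>0$, this rate is approached as
$N\to\infty$ whenever $m$ or $p$ is large enough. For all $m\ge2$ and
$0<\eps<1/2$, the reciprocal of the best rate is $A_m+\log_p(1/\eps)+O(m)$.
The schemes that achieve these rates differ from the original cipher in one
respect: a public linear function of the salt is added to the message before
the convolution.

Our second result concerns salting in the stricter sense of \cite{Sowa}, where
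each coordinate is either salt or message, but it allows the message positions
to be arbitrary. Security then requires that $m$ divisors be assigned to each
message position, with no divisor used twice. The natural candidates for
positions are multiples of the highly composite number $H(m)$, the least
integer with at least $m$ divisors. They have density
$1/H(m)=m^{-(1+o(1))\log_2\log m}$. Theorem~\ref{thm:positional} shows that
this choice is not optimal, and that as $m\to\infty$ the best layout gains a
factor of
\[
m^{\theta+o(1)},\qquad \theta=\log_2\frac{2+\pi}{4}.
\]
The exponent comes from a coding problem. Passing from a squarefree integer to
a random divisor deletes each prime with probability $1/2$, which is the action
of a Z-channel. Integers that can be recognized from a random divisor form a
code for this channel, in which the use of a prime $\ell$ costs $\log\ell$.

We know of no earlier bound on these rates other than Shannon's. On the
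arithmetic side, the closest work known to us concerns matchings of integers
to distinct multiples \cite{ErdosPomerance}, permutations with bounded least
common multiples \cite{Pomerance}, and the existence and computation of
limiting constants for extremal problems in the divisor graph
\cite{McNew,Davis}. We have not found the packing problem for growing $m$ in
the literature. Our solution combines Ramanujan's method for the divisor
function \cite{Ramanujan} with Arimoto's converse \cite{Arimoto} and Shannon's
random coding argument \cite{Shannon57}.

Sections~\ref{sec:algebra} and~\ref{sec:schemes} fix the algebra and the
security model, and Section~\ref{sec:rank} reduces security to the rank of a
matrix. Sections~\ref{sec:linear} and~\ref{sec:positional} prove the two
theorems. Section~\ref{sec:practice} treats efficiency and scope. The appendix
shows that a nonlinear salting reaches Shannon's bound, so that linearity
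cannot be dropped from Theorem~\ref{thm:linear}.

All our security statements hold against unbounded adversaries. The matching
attacks use only Gaussian elimination. Thus, within the linear and positional
classes, restricting the adversary to polynomial time does not raise the upper
bounds on the rate.

\section{The Finite Dirichlet Algebra}\label{sec:algebra}

Let $p$ be any prime. We write $\cL_N$ for $\F_p^N$ under Dirichlet
convolution; see \cite{Sowa,Snellman} for background. Its standard basis is
$e_1,\dots,e_N$, and its group of units is
$\cL_N^*=\{\kappa:\kappa_1\ne0\}$. Let $D_z$ be the matrix of
$\lambda\mapsto z*\lambda$. Let $v(z)$ be the least $n$ with $z_n\ne0$, with
$v(0)=\infty$.

\begin{lemma}\label{lem:valuation}
The product $z*\lambda$ depends only on the coordinates $\lambda_d$ with
$d\le N/v(z)$, and $D_z$ has rank $\lfloor N/v(z)\rfloor$.
\end{lemma}

\begin{proof}
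The coordinate $(z*\lambda)_n$ vanishes for $n<v(z)v(\lambda)$, and it is
nonzero for $n=v(z)v(\lambda)$ if this index is at most $N$. Hence
$\ker D_z=\{\lambda:v(\lambda)>N/v(z)\}$. \qed
\end{proof}

The \emph{$t$-prefix} of a vector consists of its first $t$ coordinates, padded
with zeros if $t>N$. We shall also use the fact that $\F_p^m$ has at most
\begin{equation}\label{eq:subspaces}
p^{r(m-r)}\prod_{i\ge1}(1-2^{-i})^{-1}<4p^{r(m-r)}
\end{equation}
subspaces of dimension $r$. Logarithms without a subscript are natural.

\section{Salting Schemes and Their Rates}\label{sec:schemes}

We now describe the schemes over which we optimize.

\begin{definition}
A \emph{scheme} with block length $N$ and message length $h\ge1$ consists of a
public surjection $F:\cL_N\to\F_p^h$, a distribution $\nu_x$ on $F^{-1}(x)$ for
each $x\in\F_p^h$, and a distribution of keys on $\cL_N^*$. To encrypt $x$, one
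draws $\alpha$ from $\nu_x$, independently of the key and of earlier draws, and
outputs
\[
\zeta=\kappa*\alpha .
\]
Decryption returns $F(\kappa^{*-1}*\zeta)$. The scheme is \emph{linear} if $F$
is linear. It is \emph{positional} if $F$ is the projection onto a set
$S\subseteq\{1,\dots,N\}$ of coordinates. It is \emph{uniform} if the key is
uniform on $\cL_N^*$ and each $\nu_x$ is uniform on $F^{-1}(x)$.
\end{definition}

The cipher of \cite{Sowa} is positional with $S=(k,N]$, whether or not the key
coefficients are required to be nonzero. A uniform linear scheme applies coset
coding \cite{OzarowWyner} before the convolution.

\begin{definition}
A scheme is \emph{$(m,\eps)$-secure} if, for any two lists of $m$ messages, the
two lists of ciphertexts produced under one random key are at total variation
distance at most $\eps$.
\end{definition}

Let $h(N)$ be the largest message length of an $(m,\eps)$-secure scheme with
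block length $N$ in a given class, or $0$ if there is none. The \emph{rate} of
the class is $\limsup_{N\to\infty}h(N)/N$. For positional, linear and arbitrary
schemes we denote it by
\[
\Rpos(m,\eps)\le\Rlin(m,\eps)\le\Rall(m,\eps).
\]
Throughout, $m\ge2$. Each of our constructions works for all sufficiently large
$N$.

\section{Rank and Masking}\label{sec:rank}

Fix a linear scheme. For a list $\zeta=(\zeta^{(1)},\dots,\zeta^{(m)})$ in
$\cL_N^m$, consider the linear map
\[
\Phi_\zeta:\cL_N\to\F_p^{mh},\qquad
\Phi_\zeta(\lambda)=\bigl(F(\lambda*\zeta^{(i)})\bigr)_{i\le m}.
\]
It sends a candidate for the inverse key to the resulting decryptions. Its
\emph{defect} is $\defect(\zeta)=mh-\operatorname{rank}\Phi_\zeta$. A positive
defect yields an attack.

\begin{lemma}[Consistency Test]\label{lem:test}
Suppose that a linear scheme is $(m,\eps)$-secure. Let
$\alpha=(\alpha^{(1)},\dots,\alpha^{(m)})$ consist of independent samples from
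$\nu_0$. Then
\[
\eps\ \ge\ 1-\E\,p^{-\defect(\alpha)}\ \ge\ \tfrac12\Pr(\defect(\alpha)>0).
\]
\end{lemma}

\begin{proof}
For a list $\mathbf x$ of messages, consider the test
$\mathbf x\in\operatorname{im}\Phi_\zeta$. An encryption of $\mathbf x$ always
passes it, so an encryption of the zero list passes it with probability at
least $1-\eps$. In the latter case $\zeta^{(i)}=\kappa*\alpha^{(i)}$, and
$\operatorname{im}\Phi_\zeta=\operatorname{im}\Phi_\alpha$ because $\kappa$ is
a unit. Averaging over $\mathbf x\in\F_p^{mh}$ gives
$\E\,p^{-\defect(\alpha)}\ge1-\eps$. The second inequality holds since
$p\ge2$. \qed
\end{proof}

The attacker in this proof picks $\mathbf x$ at random and solves one linear
system. For the opposite direction, call $\zeta$ \emph{masking} if
$\Phi_\zeta$ maps the hyperplane $\{\lambda_1=0\}$ onto $\F_p^{mh}$.

\begin{lemma}[Masking Criterion]\label{lem:masking}
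A uniform linear scheme is $(m,\beta)$-secure, where $\beta$ is the proportion
of lists in $\cL_N^m$ that are not masking.
\end{lemma}

\begin{proof}
The inverse key $\lambda$ is uniform on $\cL_N^*$, and every fibre of $F$ has
$p^{N-h}$ points. The messages $\mathbf x$ therefore encrypt to $\zeta$ with
probability
\[
p^{-m(N-h)}\Pr(\Phi_\zeta(\lambda)=\mathbf x).
\]
If $\zeta$ is masking, then $\Phi_\zeta(\lambda)$ is uniform for each fixed
value of $\lambda_1$. The displayed probability is then $p^{-mN}$, whatever
$\mathbf x$ may be. Any two ciphertext distributions thus agree on a set of
mass $1-\beta$. \qed
\end{proof}

\begin{remark}
This is an instance of Patarin's H-coefficient technique \cite{Patarin}, and
it also covers adaptively chosen messages. Indeed, for a deterministic
adversary the list $\zeta$ of answers determines the messages, so each masking
list still has probability $p^{-mN}$.
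\end{remark}

\section{Linear Salting}\label{sec:linear}

We first bound the rate of every linear scheme, and then construct schemes
that meet the bound. For $\eps>0$ we write $s=\log_p(1/\eps)$.

\subsection{The Prefix-Cancellation Attack}

Suppose that the $t$-prefixes of $\alpha^{(1)},\dots,\alpha^{(m)}$ span a space
of dimension at most $m-r$. Then $r$ independent coefficient vectors give
linear combinations $z_1,\dots,z_r$ of the $\alpha^{(i)}$ with $v(z_l)>t$. The
map $\lambda\mapsto(F(\lambda*z_l))_{l\le r}$ is $\Phi_\alpha$ followed by a
surjection onto $\F_p^{rh}$. By Lemma~\ref{lem:valuation}, it depends on only
$\lfloor N/(t+1)\rfloor$ coordinates of $\lambda$. Hence
\begin{equation}\label{eq:cancel}
\defect(\alpha)\ \ge\ rh-\frac{N}{t+1}.
\end{equation}
For $t=m-r$ the hypothesis always holds. The next lemma shows that for larger
$t$ it holds with a probability that no choice of $\nu_0$ can make too small.

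\begin{lemma}\label{lem:collision}
Let $1\le j\le t$ and $j<m$. Then $m$ independent samples from any distribution
$\nu$ on $\F_p^t$ span a space of dimension at most $j$ with probability at
least $\bigl((p^j-1)/(p^t-1)\bigr)^{m-j}$.
\end{lemma}

\begin{proof}
We may assume that the support of $\nu$ spans more than $j$ dimensions. Sample
indefinitely, and let $U_i$ be the span of the samples when it first has
dimension $i$. Fix $i<j$, condition on $U_i$, and put $w=1-\nu(U_i)$. The
$(i+1)$-dimensional spaces containing $U_i$ partition its complement into
$(p^{t-i}-1)/(p-1)$ classes. A class $C$ equals $U_{i+1}\setminus U_i$ with
probability $\nu(C)/w$. By the Cauchy--Schwarz inequality,
\[
\E\bigl(1-\nu(U_{i+1})\mid U_i\bigr)=w-\frac1w\sum_C\nu(C)^2
\le w\,\frac{p^t-p^{i+1}}{p^t-p^i}.
\]
These factors telescope, so $\E\,\nu(U_j)\ge(p^j-1)/(p^t-1)$.

At least $j$ samples are needed to reach $U_j$. If the next $m-j$ samples fall
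in $U_j$, then the first $m$ samples all lie in $U_j$. This has probability
$\E[\nu(U_j)^{m-j}]$, and Jensen's inequality completes the proof. \qed
\end{proof}

\begin{proposition}[Lower Bound on Expansion]\label{prop:attack}
Let $0<\eps<1/2$. Every $(m,\eps)$-secure linear scheme satisfies
\[
N/h\ \ge\ A_m+\max\{0,\ s-m/2-3\}.
\]
\end{proposition}

\begin{proof}
Take $r=\lfloor(m+1)/2\rfloor$ and $t=m-r$, so that $r(t+1)=A_m$. If $A_mh>N$,
then by \eqref{eq:cancel} the defect is always positive, contrary to
Lemma~\ref{lem:test}. Thus $N/h\ge A_m$, and we may assume that $s>2$.

Now take $r=\lfloor m/2\rfloor$ and $j=m-r$. Then $r(j+1)\ge A_m-1$ and
$(1-p^{-j})^r\ge1-r2^{-r}\ge1/2$. Let $u\ge0$ be the largest integer with
$ur<s-2$, and put $t=j+u$. By Lemma~\ref{lem:collision}, inequality
\eqref{eq:cancel} holds with probability at least
\[
(1-p^{-j})^rp^{-ur}>\tfrac12p^{2}\eps\ge2\eps .
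\]
By Lemma~\ref{lem:test}, its right side cannot be positive. Therefore
\[
N/h\ge r(j+1)+ru\ge(A_m-1)+(s-2-r),
\]
as required. \qed
\end{proof}

\subsection{Adding a Function of the Salt to the Message}

Let $k=N-h$, and let $L$ be a public $h\times k$ matrix. With a uniform key and
a uniform salt $\mu\in\F_p^k$, encrypt $x$ as
\begin{equation}\label{eq:scheme}
\zeta=\kappa*(\mu,\ x+L\mu).
\end{equation}
This is the uniform linear scheme with $F(\mu,x')=x'-L\mu$. The original cipher
has $L=0$.

Call a random matrix $L$ \emph{$m$-wise uniform} if
$L^{\top}c_1,\dots,L^{\top}c_r$ are independent and uniform in $\F_p^k$ whenever
$r\le m$ and $c_1,\dots,c_r\in\F_p^h$ are linearly independent. A uniformly
random matrix has this property. Section~\ref{sec:practice} gives a faster
example.

\begin{proposition}[Security of the Modified Cipher]\label{prop:construction}
Let $A\ge A_m$ and $g\ge0$ be integers, and suppose that
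$h=\lfloor N/A\rfloor-m-g\ge1$. Put
\[
E_r=r\bigl(\lfloor A/r\rfloor-m+r\bigr),\qquad
\delta_A=4\sum_{r=1}^mp^{-E_r}.
\]
If $L$ is $m$-wise uniform, then the expected proportion of non-masking lists
for \eqref{eq:scheme} is at most $\delta_A+5p^{-g}$. In particular, some value
of $L$ gives an $(m,\delta_A+5p^{-g})$-secure scheme.
\end{proposition}

\begin{proof}
For each nonzero subspace $U\subseteq\F_p^m$, of dimension $r$ say, fix an
$r\times m$ matrix $(a_{li})$ whose rows form a basis of $U$. Put
$z_l=\sum_ia_{li}\zeta^{(i)}$. Call $\zeta$ \emph{regular} if, for every $U$,
some $z_l$ has $v(z_l)\le A/r$. For uniform $\zeta$ and fixed $U$, the $z_l$
are independent and uniform, so this condition fails with probability
$p^{-r\lfloor A/r\rfloor}$. By \eqref{eq:subspaces}, the proportion of
irregular lists is at most $\delta_A$. It remains to show that a fixed regular
$\zeta$ fails to be masking with probability at most $5p^{-g}$ over $L$.

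The row space of $F$ is $W=\{(-L^{\top}c,c):c\in\F_p^h\}$. If $\zeta$ is not
masking, then by duality there are $w_1,\dots,w_m\in W$, not all zero, with
\[
\sum_{i=1}^mD_{\zeta^{(i)}}^{\top}w_i\in\langle e_1\rangle .
\]
Let $U$ be the row space of the $N\times m$ matrix with columns $w_i$, and let
$r=\dim U$. Then $w_i=\sum_la_{li}u_l$, where $u_1,\dots,u_r$ is a basis of the
span of the $w_i$. Thus the $u_l$ are linearly independent elements of $W$, and
\begin{equation}\label{eq:relation}
\sum_{l=1}^rD_{z_l}^{\top}u_l\in\langle e_1\rangle .
\end{equation}

Fix $U$. By regularity and Lemma~\ref{lem:valuation}, some $D_{z_l}$ has rank
at least $r\lfloor N/A\rfloor$. Hence \eqref{eq:relation} has at most
$p^{rN-r\lfloor N/A\rfloor+1}$ solutions in $(\F_p^N)^r$. A linearly
independent solution can lie in $W^r$ only if the last $h$ coordinates of the
$u_l$ are linearly independent. In that case it does so with probability
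$p^{-rk}$. Summing over $U$, we bound the probability of failure by
\[
\sum_{r=1}^m4p^{r(m-r)}\,p^{rh-r\lfloor N/A\rfloor+1}
=4\sum_{r=1}^mp^{1-r^2-rg}\le5p^{-g}.
\]
The last assertion follows from Lemma~\ref{lem:masking}. \qed
\end{proof}

\subsection{The Optimal Linear Rate}

The two propositions combine to give our first main result.

\begin{theorem}[Rate of Linear Salting]\label{thm:linear}
Let $p$ be prime, $m\ge2$, $0<\eps<1/2$ and $s=\log_p(1/\eps)$. Then
\[
A_m+\max\{0,\ s-m/2-3\}\ \le\ \frac1{\Rlin(m,\eps)}\ \le\ A_m+s+4 .
\]
If also $\eps>\min\bigl\{12/p,\ 4m\,p^{\sqrt{m/2}-m/2}\bigr\}$, then
\[
\Rlin(m,\eps)=\frac1{\lfloor(m+1)^2/4\rfloor}.
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:attack} gives the lower bounds on $1/\Rlin$.
Proposition~\ref{prop:construction}, with $g$ large and $N\to\infty$, gives
$1/\Rlin\le A$ whenever $\delta_A<\eps$. It therefore suffices to estimate
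$\delta_A$.

Put $b_r=|r-(m+1)/2|$, so that $r(m+1-r)=A_m-\lfloor b_r^2\rfloor$. From
$A\ge r(m+1-r)$ and $r\lfloor A/r\rfloor\ge A-r+1$ we obtain
\begin{equation}\label{eq:Er}
E_r\ge r,\qquad E_r\ge A-A_m+1+\lfloor b_r^2\rfloor .
\end{equation}
In increasing order, the numbers $\lfloor b_r^2\rfloor$ are $0,1,1,4,4,\dots$
for odd $m$ and $0,0,2,2,6,6,\dots$ for even $m$. In both cases
$\sum_r2^{-\lfloor b_r^2\rfloor}<3$, so
\[
\delta_A\le12\,p^{-(A-A_m+1)} .
\]
For $A=A_m+\lceil s\rceil+3$ this is at most $3\eps/4$, which proves the first
assertion.

For $A=A_m$ it equals $12/p$. Moreover, \eqref{eq:Er} gives
$E_r\ge m/2-\sqrt{m/2}$: use the first inequality if $b_r\le\sqrt{m/2}$ and the
second otherwise. Hence also $\delta_{A_m}\le4m\,p^{\sqrt{m/2}-m/2}$, and the
second assertion follows. \qed
\end{proof}

\begin{example}
Take $p=257$, $N=2^{20}$ and $m=40$, so that $A_m=420$ and
$\lfloor N/A_m\rfloor=2496$. By \eqref{eq:Er}, $E_r\ge21$ for $r\le16$ and
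$E_r\ge r$ for $r\ge17$. Thus $\delta_{420}<5p^{-17}$. With $g=17$, some scheme
\eqref{eq:scheme} carries $2439$ symbols per block with error below $2^{-132}$.
No linear scheme carries $2497$ symbols with error below $1/2$. Shannon's bound
alone would allow $26214$.
\end{example}

\section{Positional Salting}\label{sec:positional}

For a positional scheme, the zero pattern of $\Phi_\alpha$ is dictated by
divisibility. This leads to a much stronger restriction on the rate.

\subsection{Reduction to a Packing Problem}

\begin{definition}
Let $\Lambda_m(N)$ be the largest number of pairwise disjoint $m$-element sets
of positive integers, each with least common multiple at most $N$.
\end{definition}

\begin{proposition}\label{prop:packing}
If $\eps<1/2$, then every $(m,\eps)$-secure positional scheme has
$h\le\Lambda_m(N)$.
\end{proposition}

\begin{proof}
The matrix of $\Phi_\alpha$ has rows $(i,n)$, with $i\le m$ and $n\in S$, and
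columns $d\le N$. Its entry is $\alpha^{(i)}_{n/d}$ if $d\mid n$, and $0$
otherwise. By Lemma~\ref{lem:test}, it has full row rank for some $\alpha$. A
nonzero term in a nonzero maximal minor assigns distinct columns to the rows.
The $m$ columns assigned to the rows $(i,n)$ all divide $n$. \qed
\end{proof}

The same matrix settles the case of the original layout.

\begin{corollary}\label{cor:window}
If $S$ contains $j\ge1$ primes, then $(2,\eps)$-security requires
$\eps\ge1-p^{1-j}$. For $S=(k,N]$ and $\eps<1/2$, it requires $N-k=o(N)$ as
$N\to\infty$.
\end{corollary}

\begin{proof}
The $2j$ rows belonging to the primes are supported on $j+1$ columns. The
defect is therefore at least $j-1$, and Lemma~\ref{lem:test} applies. The
second assertion follows from the prime number theorem. \qed
\end{proof}

\begin{example}
The parameters $N=550$ and $k=450$ are used in \cite{Sowa} to illustrate the
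ambiguity of key recovery. The interval $(450,550]$ contains $14$ primes. For
every distribution of keys and salts, some two pairs of messages are therefore
distinguished with advantage at least $1-p^{-13}$.
\end{example}

Other layouts do achieve a positive rate. Our second main result determines the
best one up to a factor $m^{o(1)}$.

\begin{theorem}[Divisor Packings and the Positional Rate]\label{thm:positional}
Let $H(m)$ be the least positive integer with at least $m$ divisors, and let
$\theta=\log_2((2+\pi)/4)$. The following hold as $m\to\infty$.
\begin{enumerate}
\item Uniformly in $N\ge1$, we have $\Lambda_m(N)\le Nm^{\theta+o(1)}/H(m)$.
\item For $N\ge N_0(m)$, we have $\Lambda_m(N)\ge Nm^{\theta-o(1)}/H(m)$.
\item Uniformly in the prime $p$ and in $p^{-m}\le\eps<1/2$,
\[
\Rpos(m,\eps)=\frac{m^{\theta+o(1)}}{H(m)} .
\]
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section.

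\subsection{Sums over Primes}

The letter $\ell$ always denotes a prime. For a large parameter $y$, put
\[
K=\log_2m,\qquad c=1+\frac\pi2,\qquad Y=\frac y{\log y},\qquad \rho=\log_2y .
\]
Note that $m^\rho=y^K$, that $(3/2)^\rho\le y^{3/5}$, and that
$(4/3)^\rho\le y^{1/2}$.

Let $f$ be piecewise continuous on $(0,\infty)$, with $f(u)=O(1+|\log u|)$ for
$u\le1$ and $f(u)=O(u^{-3/2})$ for $u\ge1$. Then
\begin{equation}\label{eq:pnt}
\sum_\ell f(\ell/y)=\Bigl(\int_0^\infty f(u)\,du+o(1)\Bigr)Y
\qquad(y\to\infty).
\end{equation}
This follows from the prime number theorem on compact ranges of $u$, together
with Chebyshev's bound on dyadic ranges near $0$ and $\infty$. The formula is
unchanged if the sum is restricted to $\ell\le z$ with $z/y\to\infty$.

Two functions will occur:
\[
\varphi(u)=\begin{cases}\log(2/u),&u\le1,\\ \log(1+u^{-2}),&u>1,\end{cases}
\qquad\quad
q(u)=\begin{cases}1,&u\le1,\\ 2/(1+u^2),&u>1.\end{cases}
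\]
Since $u\log(1+u^{-2})+2\arctan u$ is a primitive of $\log(1+u^{-2})$, we have
\begin{equation}\label{eq:integrals}
\int_0^\infty\varphi=(1+\log2)+\Bigl(\frac\pi2-\log2\Bigr)=c,
\qquad \int_0^\infty q=c .
\end{equation}

The next estimate is classical \cite{Ramanujan}. We include the proof because
the upper bound will refine it.

\begin{lemma}\label{lem:H}
As $m\to\infty$, we have $H(m)=(K\log K)^Ke^{-K+o(K)}$.
\end{lemma}

\begin{proof}
Let $y$ be the $\lceil K\rceil$-th prime, so that $y\sim K\log K$ and $Y\sim K$.
By \eqref{eq:pnt}, $\prod_{\ell\le y}(y/\ell)=e^{K+o(K)}$. Hence
$H(m)\le\prod_{\ell\le y}\ell=y^Ke^{-K+o(K)}$. Conversely,
\[
\frac{y^K}{H(m)}=\frac{m^\rho}{H(m)}\le\prod_\ell\max_{b\ge0}\frac{(b+1)^\rho}{\ell^{b}} .
\]
The factor is $1$ for $\ell>y$, it is $y/\ell$ for $y^{2/3}<\ell\le y$, and it
is $e^{O(\rho\log\rho)}$ for $\ell\le y^{2/3}$. The product is therefore
$e^{K+o(K)}$. \qed
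\end{proof}

From now on we take $y\sim(K\log K)/c$. Since $(c/2)^K=m^\theta$,
Lemma~\ref{lem:H} gives
\begin{equation}\label{eq:target}
cY=K+o(K),\qquad \frac{e^{K+o(K)}}{m\,y^K}=\frac{m^{\theta+o(1)}}{H(m)} .
\end{equation}

\subsection{The Upper Bound}

We prove part~1 of Theorem~\ref{thm:positional}, with $y=(K\log K)/c$. The use
of a moment of order $\rho$ in Step~3 is modelled on Arimoto's converse
\cite{Arimoto}.

\paragraph{Step 1. A distribution on divisors.}
For $\ell>y$ put $\xi_\ell=\ell^{-1/\rho}$, so that $\xi_\ell<1/2$. For integers
$0\le a\le b$ define
\[
P_\ell(a\mid b)=
\begin{cases}
1/(b+1),&\ell\le y,\\
\xi_\ell^{\,b},&\ell>y,\ a=0,\\
(1-\xi_\ell)\,\xi_\ell^{\,b-a},&\ell>y,\ a\ge1 .
\end{cases}
\]
For fixed $b$ these numbers sum to $1$. If $d=\prod\ell^{a_\ell}$ divides
$n=\prod\ell^{b_\ell}$, put $P_n(d)=\prod_\ell P_\ell(a_\ell\mid b_\ell)$. This
is a probability distribution on the divisors of $n$. Next define
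\[
G_\ell(a)=\max_{b\ge a}\ P_\ell(a\mid b)^{-\rho}\,\ell^{a-b},
\qquad G(d)=\prod_\ell G_\ell(a_\ell).
\]
For $\ell\le y$ we have $G_\ell(a)=\max_{j\ge0}(a+j+1)^\rho\ell^{-j}$. For
$\ell>y$ we have $G_\ell(0)=1$, and $G_\ell(a)=(1-\xi_\ell)^{-\rho}$ when
$a\ge1$. Thus $G(d)$ is a finite product, each $G_\ell$ is nondecreasing, and
\begin{equation}\label{eq:majorant}
P_n(d)^{-\rho}\le G(d)\,\frac nd\qquad\text{whenever }d\mid n .
\end{equation}

Put $f_\ell(0)=G_\ell(0)$ and $f_\ell(a)=G_\ell(a)-G_\ell(a-1)$ for $a\ge1$,
and let $f(d)=\prod_\ell f_\ell(a_\ell)$. Then $f\ge0$ and
$G(d)=\sum_{t\mid d}f(t)$. For every $z>0$ it follows that
\begin{equation}\label{eq:mean}
\sum_{d\le z}G(d)\le z\sum_{t\ge1}\frac{f(t)}t=z\,\Gamma,
\end{equation}
where
\[
\Gamma=\prod_\ell\Gamma_\ell,\qquad
\Gamma_\ell=\Bigl(1-\frac1\ell\Bigr)\sum_{a\ge0}\frac{G_\ell(a)}{\ell^a}.
\]

\paragraph{Step 2. The Euler product.}
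We claim that
\begin{equation}\label{eq:Gamma}
\log\Gamma\le(c+o(1))Y=K+o(K).
\end{equation}

First let $\ell\le y$. Then $G_\ell(a)\ell^{-a}=\max_{b\ge a}(b+1)^\rho\ell^{-b}$,
and the value $b=0$ may be omitted because $2^\rho\ge\ell$. Each $b\ge1$ is
available to $b+1$ values of $a$, so
\[
\Gamma_\ell\le\sum_{b\ge1}(b+1)^{\rho+1}\ell^{-b}.
\]
This is at most $e^{O(\rho\log\rho)}$. The primes $\ell\le y^{2/3}$ therefore
contribute $o(Y)$ to $\log\Gamma$. For $y^{2/3}<\ell\le y$, the inequality
$b+1\le2(3/2)^{b-1}$ gives
\[
\Gamma_\ell\le\frac{2y}\ell\Bigl(1-\frac{(3/2)^{\rho+1}}\ell\Bigr)^{-1}
=\frac{2y}\ell\bigl(1+O(y^{-1/15})\bigr).
\]
Hence $\log\Gamma_\ell\le\varphi(\ell/y)+o(1)$, uniformly in this range.

Now let $\ell=uy$ with $u>1$. Then $\xi_\ell=\frac12u^{-1/\rho}$, and
\begin{equation}\label{eq:large}
\Gamma_\ell=1+\frac{(1-\xi_\ell)^{-\rho}-1}\ell
\le1+\frac1{u\,(2-u^{-1/\rho})^{\rho}} .
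\end{equation}
Fix $B>1$ and distinguish three ranges.
\begin{itemize}
\item For $1<u\le B$, we have $(2-u^{-1/\rho})^\rho\to u$ uniformly. Again
$\log\Gamma_\ell\le\varphi(\ell/y)+o(1)$.
\item For $B<u\le y$, the number $\sigma=(\log u)/\rho$ lies in $[0,\log2]$. On
this interval $\log(2-e^{-\sigma})\ge\sigma/2$, since the left side is concave
and the inequality holds at both ends. So $\log\Gamma_\ell\le u^{-3/2}$, and by
\eqref{eq:pnt} these primes contribute at most $(2B^{-1/2}+o(1))Y$.
\item For $u>y$, we have $\xi_\ell<1/4$. By convexity,
$(1-\xi_\ell)^{-\rho}-1\le4\xi_\ell(4/3)^\rho$. By the equality in
\eqref{eq:large}, these primes contribute at most
\[
4y^{1/2}\sum_{n\ge2}n^{-1-1/\rho}\le4\rho\,y^{1/2}=o(Y).
\]
\end{itemize}
There are $O(Y)$ primes up to $By$, and $\varphi\ge0$. By \eqref{eq:pnt} and
\eqref{eq:integrals}, we conclude that $\log\Gamma\le(c+2B^{-1/2}+o(1))Y$. As
$B$ is arbitrary, \eqref{eq:Gamma} follows.

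\paragraph{Step 3. Counting the sets.}
Put $T=m^{1+\rho}=m\,y^K$, and take a packing with $\Lambda_m(N)$ sets. By
disjointness, at most $N/T$ of the sets contain an integer $d\le N/T$.

Let $\Delta$ be one of the other sets, and let $n\le N$ be its least common
multiple. The $m$ numbers $P_n(d)$, $d\in\Delta$, have sum at most $1$. By
Jensen's inequality and \eqref{eq:majorant},
\[
T\le\sum_{d\in\Delta}P_n(d)^{-\rho}\le N\sum_{d\in\Delta}\frac{G(d)}d .
\]
These sets are disjoint subsets of $(N/T,N]$, and partial summation in
\eqref{eq:mean} gives
\[
\sum_{N/T<d\le N}\frac{G(d)}d\le\Gamma\,(1+\log T).
\]
Since $\log T=O(K\log K)$, we obtain from \eqref{eq:Gamma} that
\[
\Lambda_m(N)\le\frac NT\bigl(1+\Gamma(1+\log T)\bigr)
\le N\,\frac{e^{K+o(K)}}{m\,y^K}.
\]
Neither $\Gamma$ nor $T$ depends on $N$. In view of \eqref{eq:target}, this
proves part~1.

\subsection{Private Divisors from Z-Channel Codes}

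Let $\cQ$ be a set of positive integers. A divisor of $n\in\cQ$ is
\emph{private} if it divides no other member of $\cQ$. For squarefree integers
this is the notion of an own subset in a set system \cite{EFF}. We construct
$\cQ$ by random coding with threshold decoding \cite{Shannon57}. The function
$q$ serves as the input distribution, and it is chosen to match the Euler
factors of Step~2.

\begin{proposition}[Many Private Divisors]\label{prop:code}
For large $m$ there is a set $\cQ$ of squarefree integers, with all prime
factors at most $K^2$, such that each member has at least $3m$ private divisors
and
\[
\sum_{n\in\cQ}\frac1n\ \ge\ \frac{m^{\theta-o(1)}}{H(m)} .
\]
\end{proposition}

\begin{proof}
Put $\eta=K^{2/3}$. The sum $\sum_{\ell\le K^2}q(\ell/y)$ is continuous and
nondecreasing in $y$. At $y=tK\log K$, with $t>0$ fixed, it equals $(ct+o(1))K$
by \eqref{eq:pnt} and \eqref{eq:integrals}. We may therefore choose
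$y\sim(K\log K)/c$ so that
\[
\sum_{\ell\le K^2}q_\ell=K+2\eta,\qquad\text{where }q_\ell=q(\ell/y).
\]

Let $Q$ be the random squarefree integer that contains each prime $\ell\le K^2$
independently with probability $q_\ell$. Let $X$ be a uniformly random divisor
of $Q$, and write $P(d)=\Pr(X=d)$. The primes occur in $X$ independently with
probabilities $q_\ell/2$. Hence the entropy of $X$ is
\[
\mathcal H=-\E\log P(X)=\sum_{\ell\le K^2}\psi(q_\ell/2),
\]
where $\psi(t)=-t\log t-(1-t)\log(1-t)$. Direct substitution, separately for
$u\le1$ and $u>1$, gives the identity
\[
\psi\bigl(q(u)/2\bigr)-q(u)\log u=\varphi(u).
\]
Together with \eqref{eq:pnt}, \eqref{eq:integrals} and \eqref{eq:target}, it
yields
\begin{equation}\label{eq:gain}
\mathcal H-\E\log Q=\sum_{\ell\le K^2}\varphi(\ell/y)-(K+2\eta)\log y
=K-K\log y+o(K).
\end{equation}

Let $\omega(n)$ be the number of prime factors of $n$. Call a value $n$ of $Q$
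\emph{typical} if
\[
K+\eta\le\omega(n)\le K+3\eta\qquad\text{and}\qquad\log n\le\E\log Q+\eta .
\]
Call $d$ \emph{rare} if $P(d)\le e^{-\mathcal H+\eta}$. Up to an additive
constant, each of $\omega(Q)$, $\log Q$ and $\log P(X)$ is a linear combination
of independent indicators. The coefficients are $O(\log K)$, and the means of
the indicators sum to $O(K)$. The three variances are therefore
$O(K\log^2K)=o(\eta^2)$. By Chebyshev's inequality, $Q$ is typical and $X$ is
rare with probability $1-o(1)$.

A typical integer has at most $me^{3\eta}$ divisors. For rare $d$ it follows
that
\begin{equation}\label{eq:confusion}
\Pr(Q\text{ is typical and }d\mid Q)\le me^{3\eta}P(d)\le me^{-\mathcal H+4\eta}.
\end{equation}
Take $J=\lceil e^{\mathcal H-5\eta}/m\rceil$ independent copies $(Q_j,X_j)$ of
$(Q,X)$. Let $\mathcal E_j$ be the event that $Q_j$ is typical and $X_j$ divides
no typical $Q_i$ with $i\ne j$. By \eqref{eq:confusion} and a union bound over
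the $J-1$ other indices, $\mathcal E_j$ fails with probability at most
$o(1)+e^{-\eta}=o(1)$.

Call $j$ \emph{successful} if $Q_j$ is typical and at least half of its
divisors divide no typical $Q_i$ with $i\ne j$. Given $Q_1,\dots,Q_J$, the
divisor $X_j$ is uniform. So if $j$ is unsuccessful, then $\mathcal E_j$ fails
with conditional probability at least $1/2$. Each index is therefore successful
with probability $1-o(1)$, and some outcome has at least $J/2$ successful
indices.

Fix such an outcome, and let $\cQ$ consist of the $Q_j$ with $j$ successful.
These integers are distinct, and each has at least $2^{K+\eta-1}\ge3m$ private
divisors. Finally, by \eqref{eq:gain},
\[
\sum_{n\in\cQ}\frac1n\ge\frac J2\,e^{-\E\log Q-\eta}
\ge\frac{e^{K-o(K)}}{m\,y^K},
\]
and \eqref{eq:target} completes the proof. \qed
\end{proof}

\subsection{A Secure Layout}

A packing alone does not guarantee that $\Phi_\zeta$ has full rank, because the
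entries of its matrix repeat. Private divisors supply a triangular structure
that removes this difficulty.

Take $\cQ$ from Proposition~\ref{prop:code}. For each $n\in\cQ$, fix a set
$\Delta_n$ of $3m$ private divisors. Let $\mathcal R$ be the set of integers
$r>1$ with no prime factor at most $K^2$. For $N\ge\max\cQ$, put
\[
S=\{nr\le N:\ n\in\cQ,\ r\in\mathcal R\}.
\]
The factorization $nr$ is unique. Hence, for fixed $m$,
\begin{equation}\label{eq:density}
\lim_{N\to\infty}\frac{|S|}N
=\prod_{\ell\le K^2}\Bigl(1-\frac1\ell\Bigr)\sum_{n\in\cQ}\frac1n
\ \ge\ \frac1{K^2}\sum_{n\in\cQ}\frac1n\ \ge\ \frac{m^{\theta-o(1)}}{H(m)} .
\end{equation}

\begin{proposition}[Security of the Layout]\label{prop:layout}
For large $m$ and every prime $p$, the uniform positional scheme with message
positions $S$ is $(m,p^{-m})$-secure.
\end{proposition}

\begin{proof}
Let $\zeta$ be uniform in $\cL_N^m$. For $n\in\cQ$, the $m\times3m$ matrix
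\[
Z_n=\bigl(\zeta^{(i)}_{n/d}\bigr)_{i\le m,\ d\in\Delta_n}
\]
has independent uniform entries. Its rank is less than $m$ with probability at
most $p^{m}p^{-3m}$. Since $|\cQ|\le2^{K^2}\le p^m$, all the $Z_n$ have rank $m$
with probability at least $1-p^{-m}$. By Lemma~\ref{lem:masking}, it suffices
to show that $\zeta$ is masking in this case.

Consider vectors $\lambda$ supported on the indices $dr$ with $nr\in S$ and
$d\in\Delta_n$. These indices are distinct and exceed $1$. Suppose that such an
index $d'r'$, with $d'\in\Delta_{n'}$, divides $nr\in S$. Then $r'\mid r$ and
$d'\mid n$, so $n'=n$ because $d'$ is private. Consequently,
\[
(\lambda*\zeta^{(i)})_{nr}
=\sum_{d\in\Delta_n}\zeta^{(i)}_{n/d}\,\lambda_{dr}
+\sum_{\substack{r'\in\mathcal R\\ r'\mid r,\ r'<r}}\
\sum_{d\in\Delta_n}\zeta^{(i)}_{nr/(dr')}\,\lambda_{dr'} .
\]
For each $n$, treat the values of $r$ in increasing order. At each stage the
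second sum is already determined. Since $Z_n$ has rank $m$, the coordinates
$\lambda_{dr}$ can be chosen to give the left side any prescribed values for
$i=1,\dots,m$. Thus $\zeta$ is masking. \qed
\end{proof}

The sets $r\Delta_n$, for $nr\in S$, are disjoint, and every element of
$r\Delta_n$ divides $nr$. Hence $\Lambda_m(N)\ge|S|$, and \eqref{eq:density}
proves part~2 of Theorem~\ref{thm:positional}. The lower bound in part~3
follows from \eqref{eq:density} and Proposition~\ref{prop:layout}. The upper
bound follows from part~1 and Proposition~\ref{prop:packing}. Neither bound
depends on $p$ or $\eps$, so the proof of Theorem~\ref{thm:positional} is
complete.

\section{Practical Considerations}\label{sec:practice}

\subsection{A Fast Form of the Linear Scheme}

Dirichlet multiplication and inversion take $O(N\log N)$ field operations
\cite{Sowa}. A dense matrix $L$ in \eqref{eq:scheme} would dominate this cost.
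It can be replaced by a linearized polynomial, as in Delsarte's rank-metric
codes \cite{Delsarte}.

In Proposition~\ref{prop:construction} we have $h\le k$. Identify $\F_p^k$ with
the field $\F_{p^k}$, and fix a linear surjection $\Pi:\F_{p^k}\to\F_p^h$. For
independent uniform $a_0,\dots,a_{m-1}\in\F_{p^k}$, put
\[
L\mu=\Pi\Bigl(\sum_{i=0}^{m-1}a_i\,\mu^{p^i}\Bigr).
\]
This map is $m$-wise uniform. To see this, write
$\langle b,\Pi z\rangle=\operatorname{Tr}(\tilde bz)$ for $b\in\F_p^h$, where
$b\mapsto\tilde b$ is linear and injective. Then
\[
\langle b,L\mu\rangle
=\operatorname{Tr}\Bigl(\mu\sum_{i=0}^{m-1}a_i^{p^{-i}}\,\tilde b^{\,p^{-i}}\Bigr).
\]
Let $b_1,\dots,b_r$ be linearly independent, with $r\le m$. The first $r$
columns of the matrix $(\tilde b_l^{\,p^{-i}})_{l,i}$ form, in reverse order, a
Moore matrix of linearly independent elements. Such a matrix is invertible. The
$r$ inner sums are therefore independent and uniform, as required.

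Evaluating $L$ takes $O(m\log p)$ operations in $\F_{p^k}$. For fixed $m$ and
$p$, the rates attained in Theorem~\ref{thm:linear} are thus attained with
encryption and decryption in time $N(\log N)^{O(1)}$.

\subsection{Scope of the Bounds}

The proofs of $h\le N/A_m$ and $h\le\Lambda_m(N)$ show that otherwise every list
$\alpha$ has positive defect. These two bounds therefore persist if the salts
are correlated, contain counters, or depend on the key, provided that all $m$
messages are decoded by the same public map $F$. Independence of the salts is
used in the attacks only for the term $s$ in Proposition~\ref{prop:attack}.

Our results concern one convolution and a public decoding map. They include
successive convolutions with nothing in between, since these amount to one. They
do not cover the row-and-column or secret-permutation architectures suggested
in \cite{Sowa}. Finally, Theorem~\ref{thm:positional} is asymptotic, and its
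construction needs $N\ge H(m)$. For moderate block lengths, the modification
\eqref{eq:scheme} is the one with useful explicit parameters.

\appendix

\section{The Nonlinear Case}

The loss in Theorem~\ref{thm:linear} arises because one linear map decodes
every ciphertext. It disappears if a short prefix of the salt selects the map.
The construction below uses a large public table and serves only to locate the
limit.

\begin{proposition}
For every prime $p$, every $m\ge2$ and $0<\eps<1/2$, we have
$\Rall(m,\eps)=1/m$.
\end{proposition}

\begin{proof}
The upper bound is Shannon's. A list of ciphertexts is consistent with at most
$p^N$ lists of messages. The averaging in Lemma~\ref{lem:test} then gives
$1-\eps\le p^{N-mh}$, and so $mh\le N$.

For the lower bound, fix $g\ge1$ and put $h=\lfloor(N-2g)/m\rfloor$ and
$k=N-h$. Write $\bar z$ for the $g$-prefix of $z$. The map $z\mapsto\bar z$ is a
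ring homomorphism from $\cL_N$ onto $\cL_g$. Choose independent uniform
$h\times k$ matrices $L_\sigma$, $\sigma\in\cL_g$, and put
\[
F_\sigma(\mu,x')=x'-L_\sigma\mu,\qquad F(\alpha)=F_{\bar\alpha}(\alpha).
\]
Let the key be uniform, and let $\nu_x$ be uniform on the $p^{-h}|\cL_N^*|$
units in $F^{-1}(x)$.

For $\gamma\in\cL_g^*$ and $\zeta\in(\cL_N^*)^m$, put
$\sigma_i=\gamma*\bar\zeta^{(i)}$. Call $(\gamma,\zeta)$ \emph{good} if the map
$\lambda\mapsto(F_{\sigma_i}(\lambda*\zeta^{(i)}))_{i\le m}$ sends
$\{\bar\lambda=0\}$ onto $\F_p^{mh}$. Consider the event that the inverse key has
prefix $\gamma$ and the ciphertexts are $\zeta$. As in Lemma~\ref{lem:masking},
for a good pair this event has probability $|\cL_g^*|^{-1}|\cL_N^*|^{-m}$,
whatever the messages. The error of the scheme is thus at most the proportion
of pairs that are not good.

For a uniform pair, the $\sigma_i$ are independent and uniform in $\cL_g^*$. Two
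of them coincide with probability at most $m^2p^{1-g}$. Fix a pair for which
they are distinct. If it is not good, then there are a nonempty set
$I\subseteq\{1,\dots,m\}$ and nonzero vectors $w_i$ in the row spaces of
$F_{\sigma_i}$, $i\in I$, such that
\[
\sum_{i\in I}D_{\zeta^{(i)}}^{\top}w_i\in\langle e_1,\dots,e_g\rangle .
\]
The matrices $D_{\zeta^{(i)}}$ are invertible, so this condition has
$p^{(|I|-1)N+g}$ solutions. A solution with all $w_i\ne0$ lies in the required
row spaces with probability at most $p^{-|I|k}$. The pair therefore fails to be
good with probability at most $2^mp^{mh-N+g}\le2^mp^{-g}$.

Hence some choice of the matrices has error at most $m^2p^{1-g}+2^mp^{-g}$.
Take $g$ so large that this is below $\eps$, and let $N\to\infty$. \qed
\end{proof}

\end{document}
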